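# Properly and Agnostically Learning Parity Decision Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parity decision tree may query the XOR of any set of input bits at each node. We show how to fit such a tree to an *arbitrary* Boolean function, under the uniform distribution and with membership queries. If the best parity tree with $t$ leaves has error $\mathsf{opt}$, our algorithm returns a parity tree of depth $D=O(\epsilon^{-2}\log^3(t/\epsilon))$ and error $\mathsf{opt}+\epsilon$, in time $\mathrm{poly}(n)2^{O(D)}$. The bounds that follow from earlier work are exponential in $t$. At a polynomial cost in depth, polynomially many queries suffice, and the tree can also compete with every low-communication protocol for the associated XOR function.

The main tool is a basis-free counterpart of the fact that decision trees have influential variables. If a function correlates with a shallow parity tree, then some subspace of small dimension folds a noticeable part of its Fourier mass.

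## 1. INTRODUCTION

Fourier methods for learning decision trees do not depend on the basis of $\mathbb F_2^n$ in which the input is written. Kushilevitz and Mansour (KM) [11] stated their algorithm for *parity trees*, whose nodes query arbitrary parities $\chi_S(x)=\prod_{i\in S}x_i$. Gopalan, Kalai and Klivans [7] gave an agnostic version. Given queries to any $f:\{-1,1\}^n\to\{-1,1\}$, it finds in polynomial time a hypothesis within $\epsilon$ of the accuracy of the best tree with $t$ leaves. It uses only the fact that such trees have Fourier $L_1$ norm at most $t$, so it competes with parity trees as well.

Their hypothesis is the sign of a polynomial. They also give a *proper* agnostic learner, for juntas, and proper agnostic learners are now known for ordinary decision trees [1]. These algorithms select influential variables, so they are tied to the standard basis. This suggests a question: *can an agnostic learner for parity trees return a parity tree?*

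There are $2^n$ candidates for the root alone, and $2^{\mathrm{poly}(t/\epsilon)}$ remain if we keep only the span of the large Fourier coefficients. Querying every monomial in the hypothesis of [7] gives a tree of size $2^{\mathrm{poly}(t/\epsilon)}$. We know of no better bound, and of no earlier study of the agnostic question.

Let $\mathrm{err}(h)=\Pr_x[h(x)\ne f(x)]$, and let $\mathsf{opt}$ be the least error of a parity tree with at most $t$ leaves. Throughout, $0<\epsilon\le 1/2$ and algorithms succeed with probability $0.99$. Our main result is the following.

**Theorem 1.** *Given $t$, $\epsilon$ and black-box access to any $f:\{-1,1\}^n\to\{-1,1\}$, one can find a parity tree $h$ of depth at most $D$, in time $\mathrm{poly}(n)\cdot 2^{O(D)}$, with either of the following guarantees:*

*(a) $\mathrm{err}(h)\le\mathsf{opt}+\epsilon$, where $D=O(\epsilon^{-2}\log^3(t/\epsilon))$;*

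*(b) $\mathrm{err}(h)\le(1+\gamma)\mathsf{opt}+\epsilon$ for any given $\gamma\in(0,1]$, where $D=O(\gamma^{-2}\log^4(t/\epsilon))$.*

The learner is proper in the sense of Ehrenfeucht and Haussler [5]: its output is a tree of the same kind, but may have quasi-polynomially many leaves. For constant $\gamma$, part (b) is quasi-polynomial in both $t$ and $1/\epsilon$.

**Polynomially many queries.** If the tree may be described implicitly, we recover the polynomial query complexity of [7]. The time to reach $\mathsf{opt}+\epsilon$ then becomes quasi-polynomial in $1/\epsilon$ too.

**Theorem 2.** *With $\mathrm{poly}(n,t,1/\epsilon)$ queries and in time $\mathrm{poly}(n)\cdot(t/\epsilon)^{O(\log(t/\epsilon))}$, one can find a description, of length $\mathrm{poly}(n,t,1/\epsilon)$, of a parity tree with depth $O(\epsilon^{-6}\log^3(t/\epsilon))$ and error at most $\mathsf{opt}+\epsilon$. The query or label at any node can be computed from the description in the same time, without access to $f$.*

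**Competing with protocols.** Suppose two players hold independent uniform $x,y\in\{-1,1\}^n$ and want to predict $f(xy)$, where $xy$ is the coordinatewise product. They can run a parity tree using two bits per query. We prove a converse.

**Theorem 3.** *If a two-party protocol with $c$ bits of communication predicts $f(xy)$ with error $\beta$, then some parity tree of depth $\mathrm{poly}(c,1/\epsilon)$ predicts $f$ with error at most $\beta+\epsilon$. Such a tree can be found from queries to $f$ in time $\mathrm{poly}(n)\cdot2^{\mathrm{poly}(c,1/\epsilon)}$.*

Converses were known for exact deterministic protocols [8] and for one-way protocols on uniform inputs [10]. Theorem 3 allows both error and interaction.

### 1.1 Tree-growing Algorithms

Earlier methods can be compared by the quantity that each split is meant to reduce.

For ordinary trees, the basic tool is the inequality of O'Donnell, Saks, Schramm and Servedio (OSSS) [13], which supplies an influential variable. Blanc, Lange and Tan [2] split so as to reduce *noise sensitivity*, and reach error $O(\mathsf{opt})+\epsilon$ at depth $O(\epsilon^{-3}\log^3t)$. Our potential argument follows their outline. Their potential does not suit parity trees, since a single parity can be maximally noise sensitive.

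Shpilka, Tal and Volk [16] asked for small parity-tree hypotheses in the noiseless setting. They split so as to reduce the *Fourier $L_1$ norm*. When $f$ itself has norm at most $t$, they learn a parity tree of depth $O(t^2+\log(1/\epsilon))$, in time exponential in $t^2$.

The same paper, and Tsang, Wong, Xie and Zhang [19], also split so as to reduce *sparsity*. If $f$ is constant on a subspace of codimension $d$, then its coefficients cancel in groups, and $d$ queries halve their number. With exhaustive search, this gives depth $O(d^2)$ for a target computed exactly by a parity tree of depth $d$. The argument needs exact cancellation, which noise destroys. A recent quasi-polynomial construction of parity trees [20] likewise starts from exact data, namely the equations of a partition into affine subspaces.

### 1.2 Influential Subspaces

Fixing the parities in a subspace $W$ merges the Fourier coefficients within each coset of $W$. This is known as *folding* [12]. We measure it by the squared mass that remains after the largest coefficient of each coset is set aside.

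Our key inequality says that if $g$ has covariance $\epsilon$ with a Boolean parity tree of depth $d$, then some $W$ of dimension at most $d$ folds mass at least $\epsilon^2/d$. The tree is adaptive, but $W$ is a single fixed subspace. It is natural to look at several parities at once, since there are Boolean functions for which every single parity folds only a polynomially small fraction of the spectrum [9, 17].

The queries of the best tree need not be visible in the spectrum of $f$. A folding subspace, however, can be taken to be spanned by differences of large coefficients, so it can be found in quasi-polynomial time. Querying it reduces a truncated *Fourier entropy*. This entropy is $O(\log(t/\epsilon))$ for every Boolean $f$, however noisy, and so few rounds are needed.

Section 3 proves the inequality, Section 4 proves Theorem 1, and Section 5 proves Theorem 2. Theorem 3 is proved in Appendix A.

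## 2. PRELIMINARIES

We write $g=\sum_S\hat g(S)\chi_S$ and $g\cdot h=\mathbb E[gh]$. The norms $\|g\|_p$ refer to the values of $g$ under the uniform distribution, while $L_1(g)=\sum_S|\hat g(S)|$ and $L_\infty(g)=\max_S|\hat g(S)|$. Let $\mathrm{supp}(g)=\{S:\hat g(S)\neq0\}$. Subsets of $[n]$ form a vector space over $\mathbb F_2$ under symmetric difference, written $+$.

For a subspace $W$, a *$W$-cell* is a nonempty set obtained by fixing $\chi_S$ for every $S\in W$. On a $W$-cell, $\chi_S$ and $\chi_{S'}$ agree up to sign if $S+S'\in W$, and are orthogonal otherwise. So the restriction $g|_C$ to a $W$-cell $C$ has one Fourier coefficient for each coset $A$ of $W$. For any $S\in A$, it equals $\pm\sum_{U\in W}\hat g(S+U)\chi_U(C)$. Over a random $W$-cell, its mean square is
$$m_A=\sum_{S\in A}\hat g(S)^2.\tag{1}$$

Gaussian elimination identifies a cell with the cube on its free coordinates, and parities restrict to signed parities. All our definitions and algorithms therefore apply inside cells. Restricting a parity tree to a cell increases neither its depth nor its number of leaves.

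We assume that no query in a tree is determined by earlier ones. A node $v$ is then a $W_v$-cell, where $W_v$ is the span of the queries above it. A random leaf means the leaf reached by a uniform input. The indicator of a cell has $L_1$ norm 1, so a Boolean parity tree with $t$ leaves has $L_1$ norm at most $t$. Cutting it off at depth $d$ changes it on at most a $t2^{-d}$ fraction of inputs.

**Definition 1.** A polynomial $Q$ is a *$\theta$-sketch* of $g$ if $L_\infty(g-Q)\le3\theta$, and every $S\in\mathrm{supp}(Q)$ satisfies $|\hat Q(S)|\ge2\theta$ and $|\hat Q(S)-\hat g(S)|\le\theta$.

For $S\in\mathrm{supp}(Q)$ this gives
$$\theta\le\tfrac12|\hat Q(S)|\le|\hat g(S)|\le\tfrac32|\hat Q(S)|.\tag{2}$$
In particular $|\mathrm{supp}(Q)|\le\|g\|_2^2/\theta^2$. The KM algorithm approximates $g$ to within $\theta$ in $L_\infty$. Deleting the coefficients smaller than $2\theta$ from its output gives the following.

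**Lemma 4** ([11]). *Given an oracle for $g$ with $\|g\|_\infty\le B$, a $\theta$-sketch of $g$ can be found with probability $1-\delta$ in time $\mathrm{poly}(n,B,1/\theta,\log(1/\delta))$.*

## 3. AN IDEALIZED SPLITTING RULE

In this section we ignore running time and identify a set of parities worth querying.

**Definition 2.** A *transversal* of a subspace $W$ is a family $Z$ that contains $\emptyset$ and has exactly one member in each coset of $W$. Let
$$\mathrm{fold}(g,W)=\min_Z\sum_{S\notin Z}\hat g(S)^2,\qquad \mathrm{fold}_d(g)=\max_{\dim W\le d}\mathrm{fold}(g,W),$$
where $Z$ ranges over transversals.

The minimum is attained by choosing a largest coefficient from each coset other than $W$. The idealized rule is to query a basis of a subspace attaining $\mathrm{fold}_d(g)$. The next theorem shows that this rule finds something to fold whenever a shallow tree predicts $g$ better than a constant does.

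**Theorem 5.** *Let $g:\{-1,1\}^n\to\mathbb R$ be arbitrary, and let $\ell$ be a random leaf of a parity tree $T$ of depth at most $d$. Then*
$$\mathbb E_\ell\big(\mathbb E[g\mid\ell]-\mathbb Eg\big)^2\le d\cdot\mathbb E_\ell\,\mathrm{fold}(g,W_\ell).$$
*Consequently, for any real labels on the leaves,*
$$\mathrm{Cov}(g,T)^2\le d\cdot\mathrm{fold}_d(g)\cdot\mathrm{Var}(T).$$

*Proof.* Fix a total order on the subsets of $[n]$, with $\emptyset$ first and the rest in nonincreasing order of $|\hat g(S)|$. For an input $x$, let $v_0,\dots,v_d$ be its path in $T$, repeating the leaf if the path is short. Let $Z_j(x)$ consist of the first member of each coset of $W_{v_j}$.

The family $Z_0(x)$ contains every set. Cosets only merge along the path, so $Z_0(x)\supseteq Z_1(x)\supseteq\dots\supseteq Z_d(x)$. The last family is an optimal transversal of $W_{v_d}$. Define
$$g_j(x)=\sum_{S\in Z_{j-1}(x)\setminus Z_j(x)}\hat g(S)\chi_S(x),\qquad g_*(x)=\sum_{S\in Z_d(x)}\hat g(S)\chi_S(x).$$
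Then $g=g_*+g_1+\dots+g_d$ at every point.

On a leaf $\ell$, the family $Z_d$ is fixed, and its only member in $W_\ell$ is $\emptyset$. Hence $\mathbb E[g_*\mid\ell]=\hat g(\emptyset)$, and
$$\mathbb E[g\mid\ell]-\mathbb Eg=\mathbb E[g_1+\dots+g_d\mid\ell].\tag{3}$$

Now condition on $v_{j-1}$. This node determines the $j$th query, so it determines both $Z_{j-1}$ and $Z_j$. The members of $Z_{j-1}$ lie in distinct cosets of $W_{v_{j-1}}$, so their characters are orthonormal on $v_{j-1}$. Therefore
$$\mathbb E[g_j^2\mid v_{j-1}]=\sum_{S\in Z_{j-1}\setminus Z_j}\hat g(S)^2.$$
Summing over $j$ gives $\sum_j\mathbb E g_j^2=\mathbb E_\ell\,\mathrm{fold}(g,W_\ell)$. By Jensen's inequality and Cauchy–Schwarz, the mean square of (3) is at most $d\sum_j\mathbb Eg_j^2$. This proves the first claim.

The second follows by applying Cauchy–Schwarz to
$$\mathrm{Cov}(g,T)=\mathbb E_\ell\big[(\mathbb E[g\mid\ell]-\mathbb Eg)(T(\ell)-\mathbb ET)\big].\qquad\square$$

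To compare this with influences, let $I$ be the set of pivot coordinates of an echelon basis of $W$. The sets disjoint from $I$ form a transversal, so
$$\mathrm{fold}(g,W)\le\sum_{i\in I}\mathrm{Inf}_i(g),\qquad\text{where }\mathrm{Inf}_i(g)=\sum_{S\ni i}\hat g(S)^2.\tag{4}$$
Thus Theorem 5 implies an inequality of the OSSS type for real-valued trees, and like that of [13], its proof proceeds step by step along a path. The new feature is that the transversal follows the sizes of the coefficients and need not come from any basis.

## 4. AN EFFICIENT IMPLEMENTATION OF THE SPLITTING RULE

We apply the rule to sketches. Given a tree, a *round on $g$* does the following at every leaf $v$:

1. Compute a $\theta$-sketch $Q_v$ of $g|_v$.
2. Find a subspace of dimension at most $d$ attaining $\mathrm{fold}_d(Q_v)$.
3. Replace $v$ by the complete tree that queries a basis of this subspace.

For the rest of the paper we set
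$$d=\lceil\log_2(4t/\epsilon)\rceil,\qquad\theta=\epsilon/(12t).$$
We let $T$ be an optimal tree cut off at depth $d$, so that $\mathrm{err}(T)\le\mathsf{opt}+\epsilon/4$.

> **Algorithm 1. Top-down folding**
>
> Input: an integer $R\geq 1$.
>
> 1. Starting from a single leaf, perform $R$ rounds on $f$, computing sketches by Lemma 4.
> 2. At each leaf $v$, estimate $\mathbb E[f\mid v]$ to within $\epsilon/4$, and label $v$ with the sign of the estimate.

Section 4.1 shows how to carry out a round, Section 4.2 measures its progress, and Section 4.3 completes the analysis.

### 4.1 Folding a Sketch

**Lemma 6.** *A subspace attaining $\mathrm{fold}_d(Q)$ can be found in time $\mathrm{poly}(n)\cdot(|\mathrm{supp}(Q)|+2)^{O(d)}$.*

*Proof.* Let $L=\mathrm{supp}(Q)\cup\{\emptyset\}$. The value $\mathrm{fold}(Q,W)$ depends only on how the cosets of $W$ partition $L$. This partition is unchanged if we replace $W$ by the span of $W\cap(L+L)$. So it suffices to try the spans of at most $d$ elements of $L+L$. Each is evaluated by Gaussian elimination. $\square$

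**Lemma 7.** *Let $v$ be a cell and $Q$ a $\theta$-sketch of $g|_v$. With covariance and variance taken on $v$,*
$$\mathrm{Cov}_v(g,T)\le\sqrt{d\cdot\mathrm{fold}_d(Q)\cdot\mathrm{Var}_v(T)}+\epsilon/4.$$

*Proof.* Apply Theorem 5 to $Q$ and $T|_v$. The remaining term is
$$\mathrm{Cov}_v(g-Q,T)\le L_\infty(g|_v-Q)\,L_1(T|_v)\le3\theta t=\epsilon/4.\qquad\square$$

### 4.2 Folding Reduces Entropy

Fix $B\ge1$. For functions with $\|g\|_\infty\le B$, define
$$\Phi(g)=\sum_{S\ne\emptyset}\varphi\big(\hat g(S)^2\big),\qquad\varphi(u)=u\ln\frac{4B^2}{u+\theta^2}.$$
The function $\varphi$ is concave on $u\geq0$, since $\varphi''(u)=-(u+\theta^2)^{-1}-\theta^2(u+\theta^2)^{-2}$. Put $\Lambda=\ln(4B^2/\theta^2)$. Since $\theta^2\le\hat g(S)^2+\theta^2\le2B^2$,
$$(\ln2)\,\mathrm{Var}(g)\le\Phi(g)\le\Lambda\,\mathrm{Var}(g).\tag{5}$$

**Lemma 8.** *Let $Q$ be a $\theta$-sketch of $g$, let $W$ be a subspace, and let $C$ be a random $W$-cell. Then*
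$$\Phi(g)-\mathbb E_C\,\Phi(g|_C)\ge\mathrm{fold}(Q,W)/50.$$

*Proof.* Write $u_S=\hat g(S)^2$. By (1) and concavity, $\mathbb E_C\Phi(g|_C)\le\sum_{A\ne W}\varphi(m_A)$, where $A$ ranges over cosets. The left side of the lemma is therefore at least
$$\sum_{S\in W\setminus\{\emptyset\}}\varphi(u_S)+\sum_{A\ne W}\sum_{S\in A}u_S\ln\frac{m_A+\theta^2}{u_S+\theta^2}.$$
This expression has one nonnegative term for each $S\neq\emptyset$.

Let $Z$ be an optimal transversal for $Q$, and take $S\in\mathrm{supp}(Q)\setminus Z$. If $S\in W$, its term is at least $u_S\ln2$. Otherwise, let $S'\in Z$ represent its coset $A$. Then $|\hat Q(S')|\ge|\hat Q(S)|$, so (2) gives $u_S\le9u_{S'}$ and $\theta^2\le u_{S'}$. Hence
$$\frac{m_A+\theta^2}{u_S+\theta^2}\ge1+\frac{u_{S'}}{u_S+\theta^2}\ge1.1.$$
In both cases the term is at least $u_S\ln1.1$, which by (2) is at least $\hat Q(S)^2/50$. Summing over these $S$ proves the lemma. $\square$

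### 4.3 Analysis of Top-down Folding

*Proof of Theorem 1.* Algorithm 1 computes at most $(R+1)2^{Rd}$ sketches and estimates. We set their failure probabilities so that all succeed with probability $0.99$, and assume that they do. The output has depth at most $Rd$. Each sketch has at most $\theta^{-2}$ terms, so by Lemmas 4 and 6 the time is $\mathrm{poly}(n)2^{O(Rd+d^2)}$.

For a cell $v$, let $e_v=(1-|\mathbb E[f\mid v]|)/2$ be the error of the majority label $s_v$, and let $o_v$ be the error of $T$ on $v$. Then
$$2(e_v-o_v)=\mathbb E[fT\mid v]-|\mathbb E[f\mid v]|\le\mathrm{Cov}_v(f,T),$$
$$\mathrm{Var}_v(T)\le4\Pr[T\ne s_v\mid v]\le4(e_v+o_v).$$
By Lemma 7,
$$e_v-o_v\le\sqrt{d\cdot\mathrm{fold}_d(Q_v)(e_v+o_v)}+\epsilon/8.$$

Take $B=1$. Let $e_r$, $F_r$ and $\Phi_r$ be the averages of $e_v$, $\mathrm{fold}_d(Q_v)$ and $\Phi(f|_v)$ over a random leaf $v$ after $r$ rounds. Put $o=\mathrm{err}(T)$. For $r<R$, Cauchy–Schwarz and Lemma 8 give
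$$e_r-o\le\sqrt{dF_r(e_r+o)}+\epsilon/8,\tag{6}$$
$$\Phi_r-\Phi_{r+1}\ge F_r/50.\tag{7}$$
Since $\mathrm{Var}_v(f)=4e_v(1-e_v)$ and $e_v\le1/2$, inequality (5) gives
$$e_r\le\Phi_r\le4\Lambda e_r\quad\text{and}\quad\Phi_0\le\Lambda.\tag{8}$$
Refining a tree cannot increase the error of its majority labels, so $e_r$ is nonincreasing. The estimated labels give $\mathrm{err}(h)\le e_R+\epsilon/4$.

**(a)** Take $R=\lfloor400d\Lambda/\epsilon^2\rfloor+1$, and suppose $e_R>o+\epsilon/2$. For each $r<R$ we then have $e_r-o>\epsilon/2$ and $e_r+o\le1$. So (6) gives $F_r\ge(3\epsilon/8)^2/d\ge\epsilon^2/(8d)$. By (7),
$$\Phi_0-\Phi_R\ge R\epsilon^2/(400d)>\Lambda,$$
which contradicts (8). Hence $\mathrm{err}(h)\le o+3\epsilon/4\le\mathsf{opt}+\epsilon$.

**(b)** Take $R=\lceil1600d\Lambda\gamma^{-2}\ln(4\Lambda/\epsilon)\rceil$, and suppose $e_R>(1+\gamma)o+\epsilon/4$. For each $r<R$ we then have $o<(e_r-\epsilon/4)/(1+\gamma)$. It follows that $e_r-o\ge\gamma e_r/2+\epsilon/8$ and $e_r+o\le2e_r$. By (6) and (8),
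$$F_r\ge\frac{\gamma^2e_r}{8d}\ge\frac{\gamma^2\Phi_r}{32d\Lambda}.$$
Now (7) makes the potential decay geometrically:
$$e_R\le\Phi_R\le\Lambda\exp\Big(-\frac{\gamma^2R}{1600d\Lambda}\Big)\le\epsilon/4.$$
This contradicts the supposition. Hence $\mathrm{err}(h)\le(1+\gamma)o+\epsilon/2\le(1+\gamma)\mathsf{opt}+\epsilon$.

Both $d$ and $\Lambda$ are $O(\log(t/\epsilon))$, so the depth and time are as claimed. $\square$

## 5. LEARNING WITH POLYNOMIALLY MANY QUERIES

Algorithm 1 queries $f$ inside every leaf. To avoid this, we grow the tree on an explicit model $M$ of $f$ and then test the tree against $f$. A failed test tells us how to improve the model. This way of correcting a model is familiar from work on regularity and boosting [18] and on outcome indistinguishability [6].

The model has the form $M=a+P$, where $P$ is a sparse polynomial and $a$ is constant on the leaves of the current tree. Put
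$$K=\lfloor16/\epsilon^2\rfloor+1,\qquad B=5\sqrt K/(\epsilon\theta),\qquad R=\lceil20000\,d\Lambda/\epsilon^4\rceil,$$
where $\Lambda=\ln(4B^2/\theta^2)$ is again $O(\log(t/\epsilon))$.

> **Algorithm 2. Folding a model**
>
> Start with a single leaf and $a=P=0$. Repeat:
>
> 1. Find a $\theta$-sketch of $f-M$ by Lemma 4, and add it to $P$.
> 2. Extend the current tree, implicitly, by $R$ rounds on $P$. Let $h$ label each leaf $v$ with $\mathrm{sgn}\,\mathbb E[M\mid v]$.
> 3. Estimate $(f-M)\cdot h$ to within $\epsilon/8$. If the estimate is at least $-3\epsilon/8$, return $h$. Otherwise set $a:=a-(\epsilon/4)h$.

Step 2 is deterministic. We sketch $P|_v$ by computing it exactly and keeping the coefficients of magnitude at least $2\theta$. Ties are broken by a fixed rule, and $\mathrm{sgn}(0)=1$. As before, we assume that the randomized steps succeed.

**Lemma 9.** *Algorithm 2 stops within $K$ iterations. At all times $\|a\|_\infty\le4/\epsilon$, $\|P\|_2\le5/\epsilon$, $|\mathrm{supp}(P)|\le K/\theta^2$ and $\|P\|_\infty\le B$.*

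*Proof.* Initially $\|f-M\|_2^2=1$. Step 1 does not increase this quantity, since it replaces coefficients of $f-M$ of magnitude at least $\theta$ by coefficients of magnitude at most $\theta$. If Step 3 changes $a$, then $(f-M)\cdot h<-\epsilon/4$, and the quantity changes by
$$(\epsilon/2)(f-M)\cdot h+\epsilon^2/16<-\epsilon^2/16.$$
So there are at most $16/\epsilon^2$ such changes. This bounds the number of iterations and $\|a\|_\infty$.

Next, $\|P\|_2\le\|f-M\|_2+\|f\|_2+\|a\|_2\le2+4/\epsilon\le5/\epsilon$. Each sketch in Step 1 has at most $\theta^{-2}$ terms. Finally, $\|P\|_\infty\le\sqrt{|\mathrm{supp}(P)|}\,\|P\|_2\le B$. $\square$

**Lemma 10.** *After Step 2, $M\cdot T\le M\cdot h+\epsilon/2$.*

*Proof.* Let $F_r$ be the average of $\mathrm{fold}_d(Q_v)$ after $r$ rounds of this execution of Step 2. By (5), the average of $\Phi(P|_v)$ at the start is at most $\Lambda\|P\|_2^2$. Lemma 8 then gives $\sum_{r<R}F_r\le1250\Lambda/\epsilon^2$. So some $r<R$ has $F_r\le\epsilon^2/(16d)$.

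Let $v$ be a leaf after that many rounds. Since $a$ is constant on $v$, Lemma 7 gives
$$\mathbb E[MT\mid v]\le|\mathbb E[M\mid v]|+\mathrm{Cov}_v(P,T)\le|\mathbb E[M\mid v]|+\sqrt{d\cdot\mathrm{fold}_d(Q_v)}+\epsilon/4.$$
Averaging, $M\cdot T\le\mathbb E_v|\mathbb E[M\mid v]|+\epsilon/2$. The expectation on the right cannot decrease when the tree is refined, and for the final tree it equals $M\cdot h$. $\square$

*Proof of Theorem 2.* In the last iteration, Step 1 ensures $(f-M)\cdot T\le3\theta t=\epsilon/4$, and Step 3 ensures $(f-M)\cdot h\ge-\epsilon/2$. With Lemma 10, these give $f\cdot h\ge f\cdot T-5\epsilon/4$. Hence
$$\mathrm{err}(h)\le\mathrm{err}(T)+5\epsilon/8\le\mathsf{opt}+\epsilon.$$
The depth is at most $KRd=O(\epsilon^{-6}\log^3(t/\epsilon))$.

The description is the list $P_1,\dots,P_k$ of polynomials used in Step 2, where $k\le K$. To follow a path, process them in order. For $P_j$, perform $R$ rounds on the current cell only, following the path through each new set of queries. Then compute the $j$th label from $\mathbb E[P_j\mid v]$ and the current value of $a$, and update that value.

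This takes at most $KR$ applications of Lemma 6, each to a polynomial with at most $K/\theta^2$ terms. So it takes time $\mathrm{poly}(n)(t/\epsilon)^{O(d)}$ and does not use $f$.

The learner evaluates $M$ and $h$ in the same way, so an evaluation of $f-M$ costs one query. By Lemma 9, $\|f-M\|_\infty\le\mathrm{poly}(t/\epsilon)$. Steps 1 and 3 therefore need only $\mathrm{poly}(n,t,1/\epsilon)$ evaluations. $\square$

## 6. FURTHER EXTENSIONS

The algorithm of [7] performs $\ell_1$ regression over all polynomials with $L_1(P)\le t$. Shallow parity trees cannot match it on that whole class. Let $f$ be majority on an odd number $m$ of bits, and let $P$ be its degree-one part. Then $L_1(P)\le\sqrt m$ and $\|f-P\|_1\le\sqrt{1-2/\pi}$, so their algorithm with $t=\lceil\sqrt m\,\rceil$ achieves error at most $0.31+\epsilon$. But every influence of $f$ is $O(m^{-1/2})$. By (4) and Theorem 5, every parity tree of depth $o(m^{1/4})$ has error $1/2-o(1)$. Theorem 1 must therefore use more about trees than their $L_1$ norm.

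We leave two questions open. The search in Lemma 6 is the only step of Algorithm 2 that is not polynomial. Can it be replaced by a polynomial-time search that loses only $\mathrm{poly}(d/\epsilon)$ factors in dimension and folded mass? And for constant $\epsilon$, can one find in quasi-polynomial time a parity tree with error $\mathsf{opt}+\epsilon$ and only $\mathrm{poly}(t)$ leaves?

## APPENDIX

## A. FROM PROTOCOLS TO PARITY TREES

Here we write the cube additively as $\mathbb F_2^n$. Let $\mu_A=1_A/\Pr[A]$ and $(g*h)(z)=\mathbb E_x\,g(x)h(x+z)$. For a subspace $W$ of parities, let $g^W=g*\mu_{W^\perp}$, which averages $g$ over each $W$-cell.

We use the following almost-periodicity theorem. It is Theorem 3.2 of Schoen and Sisask [15], specialized to $\mathbb F_2^n$, and it builds on [4, 14].

**Theorem 11.** *Let $A,B\subseteq\mathbb F_2^n$ have density at least $2^{-k}$, let $L\subseteq\mathbb F_2^n$, and let $\eta\in(0,1)$. There is a subspace $V$ of codimension at most $r=O(\eta^{-2}(k+\log(2/\eta))^4)$ such that, for independent uniform $a\in A$, $b\in B$ and every $v\in V$,*
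$$\big|\Pr[a+b+v\in L]-\Pr[a+b\in L]\big|\le\eta.$$

The subspace depends on the test $L$. Chattopadhyay and Liao [3] combine a statement of this kind with the minimax theorem to approximate certain sums of two sources by mixtures of affine sources. We need one subspace that works for all tests, and obtain it by an entropy increment.

**Lemma 12.** *With $A,B,k,\eta,r$ as above, let $\rho=\mu_A*\mu_B$. There is a subspace $W$ of dimension at most $2kr/\eta^2$ such that $\|\rho-\rho^W\|_1\le3\eta$.*

*Proof.* Let $J(W)=\mathbb E[\mu_A^W\ln\mu_A^W]$, which lies in $[0,k]$. For $W\subseteq W'$, the difference $J(W')-J(W)$ is the relative entropy of $\mu_A^{W'}$ with respect to $\mu_A^W$. By Pinsker's inequality it is at least $\frac12\|\mu_A^{W'}-\mu_A^W\|_1^2$.

Start from the zero subspace. While some $U$ of dimension at most $r$ satisfies $\|\mu_A^{W+U}-\mu_A^W\|_1>\eta$, replace $W$ by $W+U$. This happens at most $2k/\eta^2$ times.

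For the final $W$, apply Theorem 11 to $L=\{\rho>\rho^W\}$, and let $U=V^\perp$. Averaging its conclusion over $v\in(W+U)^\perp\subseteq V$ gives $(\rho-\rho^{W+U})\cdot1_L\le\eta$.

The function $\rho^{W+U}-\rho^W=(\mu_A^{W+U}-\mu_A^W)*\mu_B$ has mean zero and, by the stopping rule, $\ell_1$ norm at most $\eta$. So its inner product with $1_L$ is at most $\eta/2$. Hence
$$\|\rho-\rho^W\|_1=2(\rho-\rho^W)\cdot1_L\le3\eta.\qquad\square$$

*Proof of Theorem 3.* We may assume that the protocol is deterministic, that it always sends exactly $c\geq1$ bits, and that its transcript determines its output. Put $\eta=\epsilon/(5c)$ and $k=c+\log_2(1/\eta)$.

A partial transcript $u$ corresponds to a rectangle $A_u\times B_u$. Let $w_u$ be its probability, and let
$$p_u(z)=\Pr[\text{the protocol reaches }u\mid x+y=z].$$
If $w_u>0$, then $p_u=w_u\,\mu_{A_u}*\mu_{B_u}$.

If $w_u\ge2^{-k}$, let $W_u$ be given by Lemma 12. Otherwise let $W_u$ be the zero subspace. Put $q_u=p_u^{W_u}$. Then $\|p_u-q_u\|_1$ is at most $3\eta w_u$ in the first case and at most $2\eta2^{-c}$ in the second. So for each length $j\le c$,
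$$\sum_{|u|=j}\|p_u-q_u\|_1\le5\eta.\tag{9}$$

On input $z$, a randomized parity tree generates a transcript as follows. At $u$, it queries bases of $W_{u0}$ and $W_{u1}$, which determine $q_{u0}(z)$ and $q_{u1}(z)$. It moves to $u0$ with probability $s=q_{u0}/(q_{u0}+q_{u1})$, taking $s=1/2$ if both vanish, and otherwise moves to $u1$. At the end it returns the protocol's output for that transcript. Its depth is at most $4ckr/\eta^2=\mathrm{poly}(c,1/\epsilon)$.

Given $x+y=z$, the true transcript moves from $u$ to $u0$ with probability $p_{u0}/p_u$, where $p_u=p_{u0}+p_{u1}$. Couple the two processes optimally at each step. For a given $z$, the probability that they first separate at $u$ is at most $|p_{u0}-sp_u|$. Since $(1-s)q_{u0}=sq_{u1}$,
$$|p_{u0}-sp_u|=\big|(1-s)(p_{u0}-q_{u0})-s(p_{u1}-q_{u1})\big|\le|p_{u0}-q_{u0}|+|p_{u1}-q_{u1}|.$$
Average over $z$ and sum over $u$. By (9), the processes separate with probability at most $5c\eta=\epsilon$. The randomized tree therefore has error at most $\beta+\epsilon$, and so does some fixing of its coins.

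To find such a tree, let $D_0$ be the depth bound just proved for accuracy $\epsilon/2$, and apply Theorem 1(a) with $t=2^{D_0}$ and accuracy $\epsilon/2$. $\square$
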